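\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\bar{J}}
\newcommand{\kop}{\kappa_{\mathrm{op}}}
\newcommand{\kind}{\kappa_{\mathrm{ind}}}
\newcommand{\Cind}{C_{\mathrm{ind}}}

\title{Source-Channel Separation with Finite Constellations: A Square-Root Law for the Rayleigh Fading Multiple-Access Broadcast Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murin, Dabora and G\"und\"uz proved that source-channel separation is optimal for power-constrained fading multiple-access relay channels (MARCs) with strong source-relay links. We study how much of this result survives when the inputs are confined to arbitrary finite constellations. Suppose that every active cut carries at least $R$ bits per channel use, with $R$ large. For both phase and Rayleigh fading we construct constellations on which separation needs $1+1/(13\sqrt{R})$ times as many channel uses as joint coding, however strong the source-relay links are. For Rayleigh fading this order is the worst possible: the factor is at most $1+O(1/\sqrt{R})$, uniformly over constellations and sources. For phase fading we bound it by $1+o(1)$, using the Kakeya estimate of Wang and Zahl. The upper bounds hold for operational separation, with any gains and side information, when the relay must also reconstruct the sources. They hold for informational separation on the MARC with strong source-relay links and degraded relay side information.
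\end{abstract}

\section{Introduction}

In the multiple-access relay channel (MARC), two transmitters reach a destination directly and through a shared relay. If the relay must also recover the sources, the network is called a multiple-access broadcast relay channel (MABRC). Decode-and-forward (DF) rates for independent messages were obtained by Kramer et al. in \cite{KGG}.

For correlated sources, separate source and channel coding can be wasteful. Cover et al. showed this for the multiple-access channel in \cite{CES}, and Murin et al. gave a discrete MARC example in \cite{MDGjoint}. In \cite{Tuncel} Tuncel identified two levels of separation. In \emph{informational separation} a stand-alone source code feeds a stand-alone channel code. In \emph{operational separation} the two codes are only required to be statistically independent.

Fading can remove the advantage of joint coding. Abi Abdallah et al. proved a separation theorem for the Gaussian multiple-access channel with unknown phases in \cite{AKC}. In \cite{MDG} and \cite{MDGjournal} Murin, Dabora and G\"und\"uz proved separation theorems for phase and Rayleigh fading MARCs and MABRCs with strong source-relay links. Saffar et al. treated further phase-incoherent networks in \cite{SAM}.

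All of these theorems allow every input of bounded power. They combine two facts: random phases decorrelate the received signals, and Gaussian inputs maximize entropy \cite[Remark 8]{MDGjournal}. The second fact is unavailable to a transmitter with a prescribed constellation. The general sufficient and necessary conditions of \cite{MDG} still apply, but the former use independent inputs at the two transmitters and the latter allow dependent ones. We ask how far apart they can be, that is, how much separation is provided by fading alone. We are not aware of an earlier result on the order of this loss.

\subsection*{Main Contributions}

We measure the loss at \emph{load} $R$, the smallest nonzero number of bits per channel use that an optimal code must carry across one of the cuts in \cite{MDG}. All statements are for large $R$.

First, we construct layered QAM constellations for which separation loses a factor of at least $1+1/(13\sqrt R)$ under either fading model. In additive terms it loses an unbounded number of bits per channel use, of order $\sqrt{\log \mathrm{SNR}}$. The sources have no common part, and the source-relay links may be arbitrarily strong. Thus the separation theorems of \cite{MDG} do not extend to general constellations, even up to a constant number of bits.

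Second, we show that under Rayleigh fading no MABRC is worse, apart from the constant: operational separation is within a factor $1+O(1/\sqrt R)$ of optimal for all constellations, gains, sources and side information. The same holds for informational separation on MARCs with strong source-relay links and degraded relay side information.

Third, in the same two settings we show that the factor tends to one under phase fading. Its exact order in that model remains open. Without fading the worst-case factor stays bounded away from one.

The Rayleigh bound uses the energy method of projection theory \cite{Kaufman}, \cite{FH}, and a classification of points by their multiscale profiles, a device familiar from fractal geometry \cite{KS}. Here the profile serves as a time-sharing variable, and balancing its entropy against its accuracy gives the square root. The phase fading bound also uses the theorem of Wang and Zahl \cite{WZ}. The route from product measures to that theorem, through a two-width estimate and sampling, appears in the work of Pham et al. on Mattila's intersection problem \cite{PST}. We prove the version that we need.

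Section \ref{sec:model} presents the model. Section \ref{sec:lower} contains the construction and Section \ref{sec:upper} the upper bounds. The estimate needed for phase fading is proved in Section \ref{sec:phase}.

\section{Notations and Model}\label{sec:model}

Logarithms are to base two and $j=\sqrt{-1}$. The letter $C$ denotes absolute constants that may change from line to line. For $u\in\setC$ and an integer $s\ge0$, we write $[u]_s$ for the center of the half-open dyadic square of side $2^s$ containing $u$.

The tuples $(S_1,S_2,W,W_3)$ are i.i.d. over finite alphabets, with $H(S_1,S_2|W)>0$. Transmitter $i$ observes $S_i^m$, the destination observes $W^m$, and the relay observes $W_3^m$. At each of $n$ channel uses the destination and the relay receive
\begin{subequations}
\begin{align}
Y&=H_{11}X_1+H_{21}X_2+H_{31}X_3+Z,\\
Y_3&=H_{13}X_1+H_{23}X_2+Z_3 .
\end{align}
\end{subequations}
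The noises are $\CN(0,1)$, and $H_{li}=a_{li}G_{li}$ with constants $a_{li}>0$. Each $G_{li}$ is uniform on the unit circle (\emph{phase fading}) or is $\CN(0,1)$ (\emph{Rayleigh fading}). All noises and coefficients are independent, also over time. Each receiver knows only its incoming coefficients, denoted $\bH$ at the destination and $\bH_3$ at the relay. The relay input $X_3$ is a function of $W_3^m$ and of the relay's past observations.

This is the model of \cite{MDG}, except that the power constraints are replaced by $X_i\in\mX_i$. Each \emph{constellation} $\mX_i\subset\setC$ is finite and has at least two points.

A source-channel rate $\kappa$ is achievable if the block error probability can be made to vanish with $n\le\kappa m$. The infimum of achievable rates is $\kappa^*$.

\subsection{Cuts and Separation Benchmarks}

For a finitely valued vector $U$ in $\setC^d$, $d\le3$, define
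\[
J(U)=I(U;G\cdot U+Z\,|\,G),\qquad G\cdot U=\textstyle\sum_i G_iU_i ,
\]
where the $G_i$ are independent normalized fading coefficients. The six cuts are listed below.
\[
\begin{array}{c|l|l}
c&h_c&U^{(c)}\\ \hline
1&H(S_1|S_2,W_3)&a_{13}X_1\\
2&H(S_2|S_1,W_3)&a_{23}X_2\\
3&H(S_1,S_2|W_3)&(a_{13}X_1,a_{23}X_2)\\
4&H(S_1|S_2,W)&(a_{11}X_1,a_{31}X_3)\\
5&H(S_2|S_1,W)&(a_{21}X_2,a_{31}X_3)\\
6&H(S_1,S_2|W)&(a_{11}X_1,a_{21}X_2,a_{31}X_3)
\end{array}
\]
The \emph{load} is $\min\{h_c/\kappa^*:h_c>0\}$, where $c$ ranges over all six cuts for the MABRC and over $4,5,6$ for the MARC.

For a joint input law $p$ put $J_c(p)=J(U^{(c)})$. A \emph{time-shared input} is a law $\pi=p(q)\prod_{i}p(x_i|q)$ with finitely many values of $q$. We write $\bJ_c(\pi)$ for the average over $q$ of $J_c(\prod_ip(x_i|q))$. The next statement is a form of \cite[Thm. 1, Props. 1, 2]{MDG}.

\begin{proposition}\label{prop:known}
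(a) If $h_c<\kappa\bJ_c(\pi)$ for all $c$, then operational separation achieves $\kappa$ on the MABRC. (b) For the MABRC there is a law $p$ with $h_c\le\kappa^*J_c(p)$ for all $c$. For the MARC this holds for $c=4,5,6$.
\end{proposition}

\begin{proof}
For (a), apply \cite[Thm. 1]{MDG} with constant auxiliary variables to blocks of channel uses, scheduled according to a rational approximation of $p(q)$. Quantize $(Y,\bH)$ and $(Y_3,\bH_3)$ finely enough to keep the strict inequalities.

For (b), reveal to the receiver of cut $c$ the source, if any, on which $h_c$ is conditioned, and subtract the corresponding signal. Fano's inequality and the chain rule give $mh_c\le\sum_{t=1}^nJ_c(p_t)+o(m)$, where $p_t$ is the input law at time $t$. Since $J_c$ is concave and continuous, we may average the $p_t$ and pass to a limit point.
\end{proof}

Let $\kop$ be the infimum of the rates in (a). For lower bounds we use a more generous benchmark,
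\[
\kind=h_6/\Cind,\qquad \Cind=\max J_6(p),
\]
where the maximum is over all $p$ under which $X_1$ and $X_2$ are independent. Every rate given by \cite[Thm. 1]{MDG}, with any auxiliary variables and time sharing, is at least $\kind$. So is the rate of every informational separation scheme, whatever its relaying strategy. Indeed, its source code needs $h_6$ bits per sample, and by Fano's inequality a channel code for independent messages delivers at most $\Cind$ bits per channel use.

\subsection{Elementary Estimates}

Put $\Psi(v)=\E\, e^{-|G\cdot v|^2/2}$. Under Rayleigh fading, $\Psi(v)=(1+\|v\|^2/2)^{-1}$.

\begin{lemma}\label{lem:basic}
The following hold in both fading models.

(a) If $V\in\setC^d$ is a function of $U$, then
\[
J(U)\le H(V)+\log(1+\E\|U-V\|^2).
\]

(b) $J(U)\ge-\log\E\Psi(U-U')-1$, where $U'$ is an independent copy of $U$.

(c) For a finitely valued scalar $V$ and $\varsigma>0$,
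\[
I(V;V+\varsigma Z)\ge H([V]_0)-\log(1+\varsigma^2)-C .
\]
If $U$ has independent coordinates, then $J(U)\ge H([U_i]_0)-C$ for every $i$.

(d) If $Q$ is a function of $U$, then $J(U)\le H(Q)+\sum_qp(q)J(U|Q=q)$.
\end{lemma}

\begin{proof}
Part (d) is the chain rule. For (a), reveal $V$ at cost $H(V)$, subtract $G\cdot V$, and apply the Gaussian entropy bound with $\E|G\cdot(U-V)|^2=\E\|U-V\|^2$.

For (b), let $f_G$ be the output density given $G$. By Jensen's inequality the conditional output entropy is at least $-\log\E\int f_G^2$. Also $\E\int f_G^2=\E\Psi(U-U')/(2\pi)$. Subtract $h(Z)=\log\pi e$.

For (c), the difference $[V]_0-[V+\varsigma Z]_0$ is a Gaussian integer of modulus at most $\varsigma|Z|+2$. Its entropy is therefore at most $\log(1+\varsigma^2)+C$, and this bounds $H([V]_0|V+\varsigma Z)$. For the last claim, condition on $G$ and on the other coordinates, and use $\E\log(1+|G_i|^{-2})<\infty$.
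\end{proof}

\section{Suboptimality of Separation for Fading MARCs and MABRCs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider either fading model. For every sufficiently large $R$ there are constellations, and sources with a strictly positive joint p.m.f. and no side information, with the following property. For $a_{11}=a_{21}=a_{31}=1$ and every $a_{13}=a_{23}\ge1$, both the MARC and the MABRC have load at least $R$ and satisfy
\begin{equation}
\kind\ge\Big(1+\frac1{13\sqrt R}\Big)\kappa^* .
\end{equation}
\end{theorem}

\begin{proof}
See Subsections \ref{sub:constr}--\ref{sub:joint}.
\end{proof}

\begin{remark}
Take $P_i$ to be the peak power of $\mX_i$. For large $a_{13}=a_{23}$, the example satisfies the gain conditions of \cite[Thms. 2, 3]{MDG} and the entropy conditions of \cite[Thm. 4]{MDG}. Only the input constraint differs. Since the p.m.f. is positive, the transmitters have no common part to extract.
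\end{remark}

\subsection{Construction}\label{sub:constr}

Each transmitter occupies half of $4k$ signal layers, selected by a $k$-bit label. If the labels agree, the layers interleave perfectly. If they differ, some group of bottom layers is overfilled. As in \cite{CES}, correlated sources can agree on a random label and independent inputs cannot.

Let $M=2^{9k}$ and $B=4M$. Let $\mA$ be the centered $M\times M$ QAM alphabet with unit spacing. A digit $d\in\mA$ carries $18k$ bits and has $|d|\le(M-1)/\sqrt2$. Thus any digits satisfy
\begin{equation}\label{eq:tail}
\textstyle\sum_{i<s}|d_i|B^i\le B^s/4 .
\end{equation}
For $\sigma\in\{0,1\}^k$, form $(e_0(\sigma),\dots,e_{4k-1}(\sigma))$ by the substitution
\[
0\mapsto1001,\qquad1\mapsto0110 .
\]
Fix an injection $\iota:\{0,1\}^k\to\mA$. The constellations $\mX_1$ and $\mX_2$ consist of all points
\begin{subequations}\label{eq:const}
\begin{align}
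x_1&=\iota(\sigma)B^{4k}+\textstyle\sum_{i:\,e_i(\sigma)=1}d_iB^i,\\
x_2&=\textstyle\sum_{i:\,e_i(\tau)=0}d_iB^i,
\end{align}
\end{subequations}
with $\sigma,\tau\in\{0,1\}^k$ and $d_i\in\mA$. Each sum has $2k$ digits. Let $\mX_3=\{\pm1\}$.

The sources are $S_1=(\sigma,D_1)$ and $S_2=(\tau,D_2)$. The strings $D_1,D_2$ are uniform on $\mA^{2k}$ and independent of each other and of the labels. The label $\sigma$ is uniform. With probability $1-k^{-2}$ we copy $\tau=\sigma$, and otherwise we draw $\tau$ uniformly and independently. Then
\begin{equation}\label{eq:ent}
h_3=h_6\ge72k^2+k,\qquad h_c\ge36k^2\ \text{ for all }c .
\end{equation}

\subsection{Converse for Independent Inputs}

We show that
\begin{equation}\label{eq:cind}
\Cind\le72k^2+3 .
\end{equation}
Let $X=(X_1,X_2,X_3)$ have independent $X_1,X_2$. Fix one representation \eqref{eq:const} of each constellation point. This defines independent random labels $\sigma(X_1)$ and $\tau(X_2)$. We condition on their values.

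If $\sigma=\tau$, then Lemma \ref{lem:basic}(a) with $V=(X_1,X_2,0)$ bounds $J$ by $72k^2+1$.

Suppose $\sigma\ne\tau$. Together the transmitters place
\[
s+\textstyle\sum_{i<s}\big(e_i(\sigma)-e_i(\tau)\big)
\]
digits in layers $0,\dots,s-1$. The partial sums of $1001$ are $1,1,1,2$, and those of $0110$ are $0,1,2,2$. Each sequence exceeds the other somewhere, and they end at the same value. Hence the count equals $s+1$ for some $1\le s\le4k$.

Let $V_1,V_2$ be the parts of $X_1,X_2$ in layers $s$ and above, and let $V_3=0$. Then $V$ is determined by $4k-s-1$ digits. By \eqref{eq:tail}, $1+\|X-V\|^2\le2+B^{2s}/8\le B^{2s}$. Lemma \ref{lem:basic}(a) bounds $J$ by
\[
18k(4k-s-1)+(18k+4)s\le72k^2-2k .
\]

Put $\rho=\Pr(\sigma\ne\tau)$. Independence and Fano's inequality give $H(\sigma)=H(\sigma|\tau)\le1+k\rho$, and likewise for $\tau$. By Lemma \ref{lem:basic}(d),
\[
J(X)\le(2+2k\rho)+(72k^2+1-2k\rho),
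\]
which proves \eqref{eq:cind}.

\subsection{Achievability by Joint Coding}\label{sub:joint}

We use uncoded transmission followed by binning, in the manner of \cite{SV}. The relay always sends $1$, which the destination subtracts.

\subsubsection{Uncoded phase}
In the first $m$ channel uses each source sample is mapped to its point \eqref{eq:const}. Condition on the event that the label was copied. The source pair is then uniform over $2^{72k^2+k}$ words $(d_0,\dots,d_{4k})$, where $d_{4k}=\iota(\sigma)$.

Take two distinct words. Let $s$ be the highest layer where they differ, and let $v=(v_1,v_2)$ be the difference of their inputs. Layers $s$ and above have the same owners in both words, because either $s=4k$ or the labels agree. By \eqref{eq:tail}, the lower layers contribute at most $B^s/2$ in total to the two coordinates. Hence
\[
\big||v_1|-|v_2|\big|\ge|d_s-d_s'|B^s/2 .
\]
In both fading models $\Psi(v)\le2(|v_1|-|v_2|)^{-2}$. For phase fading this follows from $|G\cdot v|\ge||v_1|-|v_2||$.

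Fix the first word. At most $M^{2s}$ second words have given $s$ and $d_s'$. Also $\sum_{d'\ne d}|d-d'|^{-2}\le C\log M$. The sum of $\Psi(v)$ over all second words, including the first word itself, is therefore at most
\[
1+C\log M\textstyle\sum_{s\ge0}(M/B)^{2s}\le Ck .
\]
By Lemma \ref{lem:basic}(b), the equivocation given a copied label is at most $\log k+C$. Revealing whether the label was copied costs one bit, and the other case contributes at most $k^{-2}(72k^2+2k)$. Thus
\begin{equation}\label{eq:equiv}
H(S_1,S_2|Y,\bH)\le\log k+C .
\end{equation}
Since $a_{13}=a_{23}\ge1$, the relay can simulate the destination's channel by scaling and adding noise. So \eqref{eq:equiv} also holds at the relay.

\subsubsection{Binning phase}
By the Slepian--Wolf theorem \cite{SW}, applied to finely quantized observations, both receivers recover the sources from bin indices of $\log k+C$ bits per sample from each transmitter. The transmitters send these in turn, with the idle one sending a fixed symbol.

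For a fixed label, a transmitter has $2^{36k^2}$ points, any two of which differ by a nonzero Gaussian integer. By Lemma \ref{lem:basic}(c), it can send $36k^2-C$ bits per channel use to both receivers. Hence, in both networks,
\begin{equation}\label{eq:kstar}
\kappa^*\le1+O(k^{-2}\log k).
\end{equation}

\subsubsection{Comparison}
By \eqref{eq:ent}, \eqref{eq:cind} and \eqref{eq:kstar}, the load is at least $35k^2$ for large $k$, and
\[
\frac{\kind}{\kappa^*}\ge1+\frac{1-o(1)}{72k}.
\]
Take $k=\lceil\sqrt{R/35}\,\rceil$. Since $72/\sqrt{35}<13$, Thm. \ref{thm:lower} follows.

\begin{remark}
The joint scheme delivers $k-O(\log k)$ more bits per channel use than $\Cind$. The logarithm of the peak SNR at the destination is $(72+o(1))k^2$.
\end{remark}

\section{Approximate Optimality of Separation for Fading MARCs and MABRCs}\label{sec:upper}

The main step is to replace dependent inputs by time sharing, on all cuts at once.

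\begin{theorem}\label{thm:dec}
For each fading model and $\eps\in(0,1]$ there is a finite $K(\eps)$ with the following property. For all constellations, all gains and every input law $p$, some time-shared input $\pi$ with the same marginals satisfies
\begin{equation}
\bJ_c(\pi)\ge(1-\eps)J_c(p)-K(\eps),\qquad c=1,\dots,6 .
\end{equation}
For Rayleigh fading one can take $K(\eps)=C/\eps$.
\end{theorem}

\begin{proof}
See Subsection \ref{sub:dec}.
\end{proof}

Define
\[
\beta(R)=\inf_{0<\eps\le1}\Big(\eps+\frac{K(\eps)+1}{R}\Big).
\]
Then $\beta(R)\to0$ as $R\to\infty$ in both models, and $\beta(R)=O(1/\sqrt R)$ for Rayleigh fading. In the next two theorems $R$ is large enough that $\beta(R)<1$.

\begin{theorem}\label{thm:mabrc}
For every fading MABRC with load at least $R$,
\[
\kop\le\kappa^*/(1-\beta(R)).
\]
\end{theorem}

\begin{proof}
Apply Thm. \ref{thm:dec} to the law in Proposition \ref{prop:known}(b). If $h_c>0$, then $h_c/\kappa^*\ge R$, so
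\[
\bJ_c(\pi)\ge\big(1-\eps-K(\eps)/R\big)h_c/\kappa^* .
\]
Using independent uniform inputs for an arbitrarily small fraction of time makes every $\bJ_c$ positive, which handles the cuts with $h_c=0$. Now apply Proposition \ref{prop:known}(a) and optimize over $\eps$.
\end{proof}

For the MARC, call the source-relay links \emph{strong} if $a_{13}\ge a_{11}$, $a_{23}\ge a_{21}$, and $H(X_1,X_2|Y_3,\bH_3)\le1$ for every input law. For fixed constellations and direct gains, this holds once $a_{13}$ and $a_{23}$ are large enough. Indeed, the maximal error probability of symbolwise nearest-neighbor detection at the relay then tends to zero.

\begin{theorem}\label{thm:marc}
Consider a fading MARC with strong source-relay links and load at least $R$, in which $(S_1,S_2)-W-W_3$ is a Markov chain. Informational separation with DF achieves every rate $\kappa>\kappa^*/(1-\beta(R))$.
\end{theorem}

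\begin{proof}
See Subsection \ref{sub:marc}.
\end{proof}

\subsection{Discussion}

For large source-relay gains, the examples of Thm. \ref{thm:lower} satisfy the assumptions of Thms. \ref{thm:mabrc} and \ref{thm:marc}. In each of these two settings, under Rayleigh fading, the worst-case ratio of the separation rate to $\kappa^*$ at load at least $R$ is therefore
\[
1+\Theta(1/\sqrt R),\qquad R\to\infty .
\]
Under phase fading it lies between $1+1/(13\sqrt R)$ and $1+o(1)$.

\begin{remark}
Thm. \ref{thm:dec} is also useful when some cut is lightly loaded. For the Rayleigh fading MABRC, put $R_+=\max_ch_c/\kappa^*$ and $\eps=(1+R_+)^{-1/2}$. One time-shared input then satisfies $\bJ_c\ge h_c/\kappa^*-C\sqrt{1+R_+}$ on all six cuts.
\end{remark}

\begin{remark}
Fading is essential. Set all channel coefficients to $1$ and $\mX_3=\{\pm1\}$. Let $\mX_1=\mX_2$ consist of the points $g\sum_{i<k}d_i3^i$ with binary digits and large $g$. This embeds $k$ copies of the adder example of \cite{CES}. If the source digit pairs are i.i.d. uniform on $\{00,01,11\}$, then $X_1+X_2$ determines them, so $\kappa^*\le1+o(1)$ as $g\to\infty$. But $\Cind\le1.5k+1$. Thus $\kind/\kappa^*>1.05$ at arbitrarily large load.
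\end{remark}

\begin{remark}
If all constellations are PSK, then $\kop=\kappa^*$ for the MABRC. Each $J_c$ is concave and invariant under rotation of a single input, so independent uniform inputs maximize all six.
\end{remark}

\subsection{Proof of Thm. \ref{thm:dec}}\label{sub:dec}

For a measure $\nu$ on $\setC$, let $\omega_\nu(r)$ be the largest mass of a closed disc of radius $r$. A vector $U$ with independent coordinates of laws $\nu_i$ is \emph{$F$-spread} if
\begin{equation}\label{eq:spread}
\textstyle\prod_i\omega_{\nu_i}(r)\le2^{-F}r^2\qquad\text{for all }r\ge1 .
\end{equation}

\begin{lemma}\label{lem:spread}
For each fading model and $\eps\in(0,1]$ there is a finite $K_0(\eps)\ge0$ such that every $F$-spread $U$ satisfies $J(U)\ge(1-\eps)F-K_0(\eps)$. For Rayleigh fading one can take $K_0(\eps)=C/\eps$.
\end{lemma}

\begin{proof}
The phase fading case is proved in Section \ref{sec:phase}. For Rayleigh fading we may assume $F\ge0$. By \eqref{eq:spread}, $\Pr(\|U-U'\|\le2^s)\le2^{-F}4^s$. Summing over dyadic shells,
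\[
\E\Psi(U-U')\le C\sum_{s\ge0}\min\{4^{-s},2^{-F}\}\le C(1+F)2^{-F}.
\]
Use Lemma \ref{lem:basic}(b) and $\log(1+F)\le\eps F+C/\eps$.
\end{proof}

\subsubsection{The time-sharing variable}
Let $X\sim p$. Fix a cut $c$ and write $U=U^{(c)}$. Define
\begin{gather*}
\varphi_i(u,s)=-\log\Pr([U_i]_s=[u]_s),\\
E_c=\textstyle\sum_iH([U_i]_0),\qquad\Delta=1+\lfloor\eps E_c\rfloor .
\end{gather*}
The function $\varphi_i$ is nonnegative and nonincreasing in $s$. Quantize both its scale and its value, by setting
\[
n_{i,t}=\lfloor\varphi_i(U_i,t\Delta)/\Delta\rfloor,\qquad T=\textstyle\sum_in_{i,0}.
\]
Let $Q_c$ be the array of all $n_{i,t}$ with $0\le t\le T$.

We have $\E T\le E_c/\Delta\le1/\eps$. Writing first the $n_{i,0}$ and then the decrements $n_{i,t-1}-n_{i,t}$ in unary gives a prefix code of length at most $5T+3$. So $H(Q_c)\le8/\eps$, and $Q=(Q_1,\dots,Q_6)$ satisfies
\begin{equation}\label{eq:HQ}
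H(Q)\le48/\eps .
\end{equation}
Let $\pi=p(q)\prod_ip(x_i|q)$, using the conditional marginals of $X$ given $Q$. This preserves the marginals of the inputs. For the fixed cut put
\[
F(q)=\Delta\min_{0\le t\le T}\Big(2t+\sum_in_{i,t}\Big).
\]
Taking $t=0$ shows that $F(q)\le T\Delta$.

\subsubsection{Upper bound for the dependent inputs}
Condition on $Q=q$. Let $t$ attain the minimum, and put $V_i=[U_i]_{t\Delta}$. Entropy is at most cross entropy, so
\[
H(V_i|Q=q)\le\E[\varphi_i(U_i,t\Delta)|Q=q]\le\Delta(n_{i,t}+1).
\]
Also $\|U-V\|^2\le\frac32\,4^{t\Delta}$. Lemma \ref{lem:basic}(a) gives $J(U|Q=q)\le F(q)+3\Delta+2$. The pair $(U,Q)$ is independent of $(G,Z)$, so the chain rule yields
\begin{equation}\label{eq:up}
J_c(p)\le\E F(Q)+3\Delta+2+H(Q).
\end{equation}

\subsubsection{Lower bound for the time-shared inputs}
Let $\nu_i$ be the law of $U_i$ given $Q=q$, and let $t\le T$. A dyadic square of side $2^{t\Delta}$ with positive $\nu_i$-mass has unconditional probability at most $2^{-\Delta n_{i,t}}$. Its $\nu_i$-mass is thus at most $2^{-\Delta n_{i,t}}/p(q)$. A disc of radius $2^{t\Delta}$ meets at most nine such squares. Hence
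\[
\textstyle\prod_i\omega_{\nu_i}(2^{t\Delta})\le9^3p(q)^{-3}2^{-F(q)}4^{t\Delta}.
\]
Rounding $r$ up to the next radius $2^{t\Delta}$ gives, for $1\le r\le2^{T\Delta}$,
\[
\textstyle\prod_i\omega_{\nu_i}(r)\le2^{10}p(q)^{-3}2^{2\Delta-F(q)}r^2 .
\]
For larger $r$ the right side exceeds one, since $F(q)\le T\Delta$. So the product of the $\nu_i$ is spread with parameter $F(q)-2\Delta+3\log p(q)-10$. Apply Lemma \ref{lem:spread}, average over $q$, and use \eqref{eq:up}:
\begin{equation}\label{eq:almost}
\bJ_c(\pi)\ge(1-\eps)J_c(p)-5\Delta-4H(Q)-12-K_0(\eps).
\end{equation}

\subsubsection{Removing $\Delta$}
Lemma \ref{lem:basic}(c) gives $\bJ_c(\pi)\ge H([U_i]_0|Q)-C$ for each $i$. Thus $E_c\le3(\bJ_c(\pi)+H(Q)+C)$, and \eqref{eq:HQ} implies $\Delta\le3\eps\bJ_c(\pi)+C$. Substituting into \eqref{eq:almost},
\[
(1+15\eps)\bJ_c(\pi)\ge(1-\eps)J_c(p)-K_0(\eps)-C/\eps .
\]
Since $(1-\eps)/(1+15\eps)\ge1-16\eps$, replacing $\eps$ by $\eps/16$ completes the proof.

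\subsection{Proof of Thm. \ref{thm:marc}}\label{sub:marc}

The destination's channel output is a function of $X_1^n$, $X_2^n$, $W_3^m$ and the independent noises and fading. The Markov assumption and Fano's inequality give
\[
mh_4=H(S_1^m|S_2^m,W^m,W_3^m)\le H(X_1^n)+o(m).
\]
The same argument bounds $mh_5$ by $H(X_2^n)$ and $mh_6$ by $H(X_1^n,X_2^n)$, up to $o(m)$.

Since the links are strong, $H(X_1,X_2)\le J_3(p)+1$ for every $p$. Applying the strong-link condition with one input held constant gives $H(X_i)\le J_i(p)+1$ for $i=1,2$. The averaged law in the proof of Proposition \ref{prop:known}(b) therefore satisfies
\[
h_{c+3}\le\kappa^*\min\{J_c(p)+1,\,J_{c+3}(p)\},\qquad c=1,2,3 .
\]
As in the proof of Thm. \ref{thm:mabrc}, for $\kappa>\kappa^*/(1-\beta(R))$ we obtain $\pi$ with
\[
h_{c+3}<\kappa L_c,\qquad L_c=\min\{\bJ_c(\pi),\bJ_{c+3}(\pi)\}.
\]

We claim that $L_3\le L_1+L_2$. Conditional independence gives $\bJ_3\le\bJ_1+\bJ_2$. Together with $a_{13}\ge a_{11}$, it also gives
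\begin{align*}
L_1&\ge I(X_1;Y|X_2,X_3,\bH,Q)\\
&\ge I(X_1;Y|\bH,Q)=\bJ_6-\bJ_5 .
\end{align*}
Symmetrically, $L_2\ge\bJ_6-\bJ_4$. These three inequalities cover all cases of the claim.

Since also $h_4+h_5\le h_6$, there are $R_1,R_2$ with
\begin{gather*}
h_4<\kappa R_1<\kappa L_1,\qquad h_5<\kappa R_2<\kappa L_2,\\
h_6<\kappa(R_1+R_2)<\kappa L_3 .
\end{gather*}
The lower bounds are the Slepian--Wolf conditions with side information $W$. The upper bounds place $(R_1,R_2)$ in the DF region for independent messages \cite{KGG}, with time sharing. Concatenating the two codes proves the theorem.

\section{Proof of Lemma \ref{lem:spread} for Phase Fading}\label{sec:phase}

A $\delta$-tube is the $\delta$-neighborhood of a unit segment in $\setR^3$. We use the following result.

\emph{Theorem (Wang and Zahl \cite[Thm. 1.2]{WZ}):} For every $\gamma>0$ there is $\Gamma>1$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball, such that every $a\times b\times2$ rectangular prism contains at most $100ab\delta^{-2}$ of them. If the measurable sets $Y(T)\subset T$ satisfy $|Y(T)|\ge\lambda|T|$, then
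\begin{equation}\label{eq:WZ}
\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ge\delta^\gamma\lambda^\Gamma\sum_{T\in\mathbb T}|T| .
\end{equation}

\subsection{Two Inputs}

The next lemma follows the approach of \cite{PST}. It must be uniform in the diameter of the supports, because our bounds do not depend on the SNR.

\begin{lemma}\label{lem:two}
For every $\eta\in(0,1)$ there is $N_0(\eta)$ such that the following holds for $N\ge N_0(\eta)$ and $\alpha\ge1/N$. Let $\nu_1,\nu_2$ be finitely supported measures of mass at most one, with
\[
\omega_{\nu_1}(r)\omega_{\nu_2}(r)\le\alpha r^2\qquad(r\ge1).
\]
Let $\nu_\theta$ be the image of $\nu=\nu_1\otimes\nu_2$ under $P_\theta u=u_1+e^{j\theta}u_2$. One can delete atoms from $\nu_\theta$, of mean total mass at most $\eta$ for uniform $\theta$, so that the remaining measure has $\omega(1)\le N^\eta\alpha$.
\end{lemma}

\begin{proof}
Delete the atom $P_\theta u$ when
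\begin{equation}\label{eq:heavy}
\nu\{u':|P_\theta(u'-u)|\le2\}>N^\eta\alpha .
\end{equation}
The remaining measure has the required concentration. We must bound the deleted mass.

\emph{1) Localization.}
Partition $\setC^2$ into cubes of side $N^2$. By averaging over shifts of the grid, we may assume that the points within distance $N$ of a cube boundary have mass at most $8/N$.

If $\|v\|\ge N$, then $|P_\theta v|\le2$ has probability at most $C/N\le C\alpha$. So for $u$ away from the boundaries, the other cubes contribute more than $N^\eta\alpha/2$ to \eqref{eq:heavy} with probability at most $CN^{-\eta}$.

Let $\mu$ be the restriction of $\nu$ to one cube, with mass $|\mu|>0$. Call $(u,\theta)$ \emph{bad} if $\mu\{u':|P_\theta(u'-u)|\le2\}>N^\eta\alpha/2$. It suffices to show that the bad pairs with $|\theta|\le\pi/2$ have $\mu\otimes(d\theta/2\pi)$-measure at most $\eta|\mu|/4$. The other half-circle follows by negating $u_2$. Suppose that this bound fails.

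\emph{2) Tubes.}
Translate the cube to contain the origin, so that $|u_1|+|u_2|\le3N^2$. With $t=\tan(\theta/2)\in[-1,1]$, put
\[
z_u(t)=(1-jt)P_\theta u=(u_1+u_2)+jt(u_2-u_1).
\]
Let $\delta=N^{-3}$. Let $T_u$ be the $\delta$-tube along the line $t\mapsto(t/4,\delta z_u(t))$ in $\setR\times\setC$, centered at $t=0$. For large $N$ it lies in the unit ball, and its axis contains all points with $|t|\le1$.

Let $\mathcal E$ be the set of points $(t/4,\delta y)$ with $|t|\le1$ and
\[
\mu\{u':|z_{u'}(t)-y|\le4\}>N^\eta\alpha/2 .
\]
Markov's inequality gives
\begin{equation}\label{eq:Eup}
|\mathcal E|\le C\delta^2N^{-\eta}|\mu|/\alpha .
\end{equation}
Since $d\theta\le2\,dt$, the bad pairs have $\mu\otimes dt$-measure at least $\eta|\mu|/2$. Let $\Omega$ be the set of atoms $u$ whose bad values of $t$ have length at least $\eta/4$. Then $\mu(\Omega)\ge\eta|\mu|/8$.

If $(u,t)$ is bad and $|y-z_u(t)|\le1$, then $(t/4,\delta y)\in\mathcal E$, because $2\sqrt2+1<4$. Hence
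\begin{equation}\label{eq:shade}
|\mathcal E\cap T_u|\ge(\eta/20)|T_u|\qquad(u\in\Omega).
\end{equation}

\emph{3) Tubes in a common prism.}
Let $1\le w_1\le w_2$ be powers of two. Let $\zeta$ belong to a fixed $1/w_2$-net of the unit circle with at most $7w_2$ points. A \emph{slab at $u$} is a set of the form
\[
\{u+v:\ |v_1|,|v_2|\le C_1w_2,\ |v_1-\zeta\bar v_2|\le C_1w_1\},
\]
where $C_1$ is a large absolute constant. Integrating in either order bounds its $\nu$-mass by both $\omega_{\nu_1}(C_1w_1)\omega_{\nu_2}(C_1w_2)$ and $\omega_{\nu_1}(C_1w_2)\omega_{\nu_2}(C_1w_1)$. Taking the geometric mean gives
\begin{equation}\label{eq:slab}
\nu(\text{slab})\le C_1^2\alpha w_1w_2 .
\end{equation}

Suppose that an $a\times b\times2$ prism with $a\le b$ contains $T_u$. Round $a/\delta$ and $b/\delta$ up to powers of two $w_1,w_2$. We claim that all $u'$ in the cube with $T_{u'}$ in this prism lie in one slab at $u$ with these widths.

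Let $(\xi_0,\xi)\in\setR\times\setC$ be a unit axis of the prism along which its width is $\ell\in\{a,b\}$. Put $v=u'-u$. Comparing the two lines at equal $t$ gives
\begin{equation}\label{eq:normal}
|\mathrm{Re}(\bar\xi z_v(t))|\le\ell/\delta\qquad(|t|\le1).
\end{equation}
Comparing $t=\pm1$ on one line gives $|\xi_0|\le2\ell+12/N$. This is at most $1/20$ if $\ell\le1/100$ and $N$ is large.

If $b\le1/100$, the two vectors $\xi$ are therefore nearly orthonormal. Then \eqref{eq:normal} at $t=0,1$ yields $|v_1|,|v_2|\le Cb/\delta$. If $b>1/100$, this follows from the size of the cube.

If $a\le1/100$, use the axis of width $a$ and put $\chi=\xi/|\xi|$. By \eqref{eq:normal}, both $\mathrm{Re}(\bar\chi(v_1+v_2))$ and $\mathrm{Im}(\bar\chi(v_1-v_2))$ are at most $Ca/\delta$ in modulus. Thus $|v_1+\chi^2\bar v_2|\le Ca/\delta$. If $a>1/100$, this holds with $\chi=1$ by the size of the cube. Rounding $-\chi^2$ to the net proves the claim.

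\emph{4) Sampling.}
Take a Poisson sample on $\Omega$ with intensity $c_0\mu/\alpha$. Call a sample point \emph{crowded} if some slab at that point contains at least $w_1w_2$ other sample points, counted with multiplicity.

By the Mecke formula, the other points seen from a sample point form a Poisson sample of the same intensity. By \eqref{eq:slab} and the Poisson tail bound, a point is crowded with probability at most
\[
\sum_{w_1\le w_2}7w_2(ec_0C_1^2)^{w_1w_2}\le\tfrac12 ,
\]
if the absolute constant $c_0>0$ is small enough. Some sample therefore has at least $c_0\mu(\Omega)/(2\alpha)$ uncrowded points.

These points are distinct, by the case $w_1=w_2=1$. By step 3, every prism contains at most $w_1w_2\le4ab\delta^{-2}$ of their tubes. Apply \eqref{eq:WZ} with $\gamma=\eta/6$ and $Y(T)=\mathcal E\cap T$. By \eqref{eq:shade},
\[
|\mathcal E|\ge c(\eta)\,\delta^2N^{-\eta/2}|\mu|/\alpha ,
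\]
where $c(\eta)>0$ depends only on $\eta$. For large $N$ this contradicts \eqref{eq:Eup}.
\end{proof}

\subsection{Three Inputs}

Let $U$ be $F$-spread. Adding zero coordinates if necessary, assume $d=3$. Put $\eta=\eps/8$ and $N=2^F$. We may assume $N\ge N_0(\eta^2)$ and $F\ge1$, since smaller $F$ are absorbed into $K_0(\eps)$.

After dividing by $G_1$, the receiver sees
\[
V=U_1+e^{j\psi}(U_2+e^{j\theta}U_3)
\]
in unit noise, where $\theta$ and $\psi$ are independent, uniform and known.

For $0\le t\le\lceil1/\eta\rceil$ let
\[
r_t=N^{\eta t},\qquad\alpha_t=\frac{r_t^2}{N\omega_{\nu_1}(r_t)}\ge\frac1N .
\]
By \eqref{eq:spread} and the monotonicity of $\omega_{\nu_1}$, we have $\omega_{\nu_2}(sr_t)\omega_{\nu_3}(sr_t)\le\alpha_ts^2$ for $s\ge1$. Apply Lemma \ref{lem:two} with parameter $\eta^2$ to $U_2/r_t$ and $U_3/r_t$, and make the deletions for all $t$.

The law of $U_2+e^{j\theta}U_3$ loses mean mass at most $\eta^2(1/\eta+2)\le3\eta$. The remaining measure $\lambda_\theta$ satisfies
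\[
\omega_{\nu_1}(r_t)\omega_{\lambda_\theta}(r_t)\le N^{\eta-1}r_t^2 .
\]
Rounding up to the next $r_t$ gives
\[
\omega_{\nu_1}(r)\omega_{\lambda_\theta}(r)\le N^{3\eta-1}r^2\qquad(r\ge1),
\]
the case $r>N$ being trivial. Apply Lemma \ref{lem:two} once more, with parameter $\eta^2$, to $\nu_1$ and $\lambda_\theta$.

It follows that the law of $V$ given $(\theta,\psi)$ dominates a measure that gives each unit square mass at most $N^{4\eta-1}$. Its total mass $w$ satisfies $\E w\ge1-4\eta$. Concavity of entropy yields
\begin{align*}
H([V]_0|\theta,\psi)&\ge\E\big[w\log(wN^{1-4\eta})\big]\\
&\ge(1-4\eta)^2F-1\ge(1-\eps)F-1 .
\end{align*}
Lemma \ref{lem:basic}(c) now gives $J(U)\ge(1-\eps)F-C$. This completes the proof of Lemma \ref{lem:spread}.

\end{document}
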